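\documentclass[final]{siamltex}

\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\tO}{\widetilde O}

\title{The cost of one similarity score: A conditional quadratic lower bound for comparing the vertices of two graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The similarity matrix of Blondel, Gajardo, Heymans, Senellart and Van Dooren compares the vertices of two directed graphs by iterating $X\mapsto BXA^T+B^TXA$. For two graphs with $n$ vertices, bounded degrees and a constant relative spectral gap, the iteration gives all $n^2$ scores to any fixed accuracy in $O(n^2\log n)$ operations. We prove that one score is almost as expensive. Under the Orthogonal Vectors Hypothesis, for every $\delta>0$ there are a degree bound and a constant gap for which no algorithm can tell in time $O(n^{2-\delta})$ whether a specified score is above $1/3$ or below $1/100$. This holds for simple, unlabeled, strongly connected graphs, even if each graph may first be preprocessed separately within a prescribed polynomial time. The same construction gives an unconditional communication lower bound of $\Omega(n/\log n)$ bits. In contrast, at fixed accuracy and fixed gap, one score can be computed in nearly linear time if the two graphs are equal (using randomization), or if the convergence ratio is bounded by a constant smaller than $1/2$.
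\end{abstract}

\section{From all scores to one score}
\label{s1}

The hub and authority scores of Kleinberg \cite{Kle} are cheap to compute, since one pass over the edges of a graph updates all of them. Blondel, Gajardo, Heymans, Senellart and Van Dooren \cite{BGHSV} read these scores as a comparison with the graph $hub\longrightarrow authority$, and extended the comparison to any two directed graphs. The extension multiplies the sizes of the two graphs in the running time. We ask whether this can be avoided.

Let $G_A$ and $G_B$ have $n_A$ and $n_B$ vertices, $e_A$ and $e_B$ edges, and adjacency matrices $A$ and $B$. Starting from the $n_B\times n_A$ matrix $Z_0$ of all ones, put
$$
Z_{k+1}=\frac{\cL(Z_k)}{\|\cL(Z_k)\|_F},\qquad \cL(X)=BXA^T+B^TXA .
$$
The limit of the even iterates is the \emph{similarity matrix} $\bS=(s_{ij})$. The map $\cL$ is represented by the symmetric non-negative matrix
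$$
M(A,B)=A\otimes B+A^T\otimes B^T .
$$
Let $\rho$ be its Perron root. List the moduli of its eigenvalues in decreasing order, with multiplicities, and write the second one as $\theta\rho$. We call $\theta$ the \emph{convergence ratio}. If $\theta<1$, then $\bS$ is the unit Perron vector. Its inner product with $Z_0$ is at least one, and so
\begin{equation}
\label{conv}
\|Z_k-\bS\|_F\le \sqrt{n_An_B}\;\theta^k,\qquad k\ge1 .
\end{equation}
The operation count given in \cite{BGHSV} for one step is of the order of
\begin{equation}
\label{cost}
n_An_B(\alpha_A+\alpha_B),\qquad \alpha_A=e_A/n_A,\quad \alpha_B=e_B/n_B .
\end{equation}

Consider the favorable case of two graphs with $n$ vertices, bounded degrees and $\theta\le1-\gamma$ for a constant $\gamma>0$. The algorithm then takes $O(n^2\log n)$ operations, which is close to optimal if $\bS$ has to be printed. Suppose however that we only want two digits of one score. The input has $O(n)$ edges, and there are reasons to hope for a much faster method. The matrix $\bS$ has rank one when one graph is undirected \cite{BGHSV}. In general $Z_k$ is a product of two factors with $2^k$ columns, each of which depends, up to scaling, on one graph only. One might therefore try to summarize the graphs separately and combine the summaries at the end.

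Our main result, Theorem \ref{main}, excludes any polynomial saving, under the Orthogonal Vectors Hypothesis. For every $\delta>0$ there are a degree bound and a constant $\gamma>0$ for which $s_{11}>1/3$ cannot be distinguished from $s_{11}<1/100$ in time $O(n^{2-\delta})$. The theorem also covers graphs of different sizes, separate preprocessing of the graphs, and the approximation of $\rho$. On the hard instances the iteration of \cite{BGHSV} converges in $O(\log n)$ steps, so the difficulty comes neither from slow convergence nor from high precision.

Three short algorithms show what can be saved when the accuracy and $\gamma$ are fixed. Random sampling replaces the factor $\alpha_A+\alpha_B$ in (\ref{cost}) by logarithms. One score can be found in nearly linear time if $\theta\le1/2-\gamma$. A randomized algorithm also finds it in nearly linear time if $G_A=G_B$ and $\theta\le1-\gamma$. Under the hypothesis, comparing a graph with itself is thus polynomially easier than comparing it with another graph.

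The construction is easiest to describe for graphs with colored edges, where an edge is compared only with edges of its own color. Each graph consists of many small expanders, and each expander carries an encoded vector. A pair of orthogonal vectors produces one component of the product graph whose Perron root exceeds those of all failing pairs by a constant. To dispense with the colors, we replace every vertex by a directed cycle with one heavy edge. Two such cycles reinforce each other most when their heavy edges are in phase. An edge of color $j$ shifts the phase by $j$, and the other graph has to answer with the same color to restore it. A reference graph of intermediate Perron root finally turns the comparison of two eigenvalues into the value of one score.

Low-rank and factored methods for similarity matrices are developed in \cite{CAV,ZY}, and for a related measure in \cite{KMG}. We know of no earlier superlinear lower bound for computing one score. The bounds of Peserico and Pretto \cite{PP} concern the number of steps of Kleinberg's iteration, and do not apply to other algorithms. Conditional quadratic bounds are known for exact questions on labeled structures, such as intersecting two automata \cite{OW} or matching a string in a graph \cite{EGMT}. The closest work in method is Rubinstein's lower bound for approximate closest pairs \cite{Rub}, which builds on \cite{AW,ARW}. Our first step, Theorem \ref{codes}, is his reduction. Moving two registers along an expander in parallel to obtain a constant gap is an idea used in \cite{AHL}, and simulating an interaction by a second-order perturbation goes back to \cite{KKR}. Our contribution is to realize the entire instance in the single expression $A\otimes B+A^T\otimes B^T$, with zero-one matrices and a constant gap.

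Section \ref{s2} states the hypothesis and recalls Rubinstein's reduction. The colored graphs are built in Section \ref{s3} and the colors are removed in Section \ref{s4}. Section \ref{s5} contains the lower bounds and Section \ref{s6} the algorithms.

\section{Orthogonal vectors, tests and words}
\label{s2}

We write $\|\cdot\|$ for the Euclidean and the spectral norm, $\one$ for a vector of ones, and $\tO$ for a bound that ignores logarithmic factors. A directed graph is \emph{simple} if its adjacency matrix has entries in $\{0,1\}$ and zero diagonal. Randomized algorithms may err with probability $1/3$.

\medskip
{\sc Orthogonal Vectors Hypothesis.} \emph{For every $\delta>0$ there is a constant $c$ such that no randomized algorithm solves the following problem in time $O(N^{2-\delta})$: given two lists of $N$ vectors in $\{0,1\}^d$ with $d=\lceil c\log_2N\rceil$, decide whether $u^Tv=0$ for some $u$ in the first list and some $v$ in the second.}
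\medskip

This follows from the Strong Exponential Time Hypothesis for randomized algorithms \cite{IPZ,Wil}.

We need the following algebraic geometry codes from \cite{SAK}, as used in \cite{Rub}. There is an absolute constant $0<c_0\le1/4$ with this property. For every sufficiently large fixed prime $p$ and all large $k$, one can construct in time polynomial in $k$ two linear codes $\mathcal C,\mathcal C'$ over $\mathbb F_{p^2}$, of a common length $\ell\le k/c_0$, such that:
\begin{itemize}
\item the first $k$ coordinates of a codeword of $\mathcal C$ can be prescribed freely;
\item the coordinatewise product of two codewords of $\mathcal C$ lies in $\mathcal C'$;
\item distinct codewords of $\mathcal C'$ differ in at least $c_0\ell$ positions.
\end{itemize}

Let $\Sigma$ be a finite alphabet. A \emph{word} is a sequence $w\in\Sigma^\ell$, and a \emph{test} is a sequence $f$ of $\ell$ subsets of $\Sigma$. The word \emph{passes} the test if $w(i)\in f(i)$ for all $i$. A list of tests and a list of words form a \emph{separated system} if, whenever one of the words does not pass one of the tests, it fails in at least $c_0\ell$ positions. We denote by $\nu$ the number of passing pairs. Throughout, $N$ and $\ell$ are taken sufficiently large.

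The next theorem is essentially in \cite{Rub}. We include the proof because we need the exact value of $\nu$.

\begin{thm}
\label{codes}
For all $c,\beta>0$ there is an alphabet $\Sigma$ with the following property. Two lists of at most $N$ vectors in $\{0,1\}^d$, $d=\lceil c\log_2N\rceil$, can be converted in time $\tO(N^{1+\beta})$ into a separated system with $\ell=\Theta(\log N)$, at most $N^{1+\beta}$ tests and at most $N$ words, such that $\nu$ is the number of orthogonal pairs.
\end{thm}

\begin{proof}
Take a large prime $p$, and let $k=\lceil d/(p-1)\rceil$ and $\Sigma=\mathbb F_{p^2}^{\,p-1}$. Pad each vector $u$ with zeros, cut it into $p-1$ pieces of length $k$, and extend the pieces to codewords $u_1,\dots,u_{p-1}\in\mathcal C$. The vector $z_{uv}=\sum_tu_tv_t$ lies in $\mathcal C'$. Each of its first $k$ coordinates is a sum of $p-1$ zeros and ones. These coordinates therefore all vanish if and only if $u^Tv=0$.

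With $v$ in the second list we associate the word $w(i)=(v_1(i),\dots,v_{p-1}(i))$. With $u$ in the first list, and with each $z\in\mathcal C'$ whose first $k$ coordinates vanish, we associate the test
$$
f(i)=\Big\{y\in\Sigma:\ \sum_tu_t(i)\,y_t=z(i)\Big\}.
$$
The word fails the test exactly where $z$ and $z_{uv}$ differ. Hence the system is separated, each orthogonal pair gives one passing pair, and the other pairs give none. There are at most $p^{2k/c_0}$ choices of $z$. This is at most $N^\beta$ if $p$ is large in terms of $c$ and $\beta$.
\end{proof}

\section{Graphs with colored edges}
\label{s3}

A \emph{partial permutation matrix} is a square zero-one matrix with at most one non-zero entry in each row and column. Two families $P_1,\dots,P_r$ and $Q_1,\dots,Q_r$ of such matrices describe two graphs with $r$ edge colors. The analog of $M(A,B)$ for these graphs is
\begin{equation}
\label{H}
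H=\sum_{j=1}^r\omega_j\,M(P_j,Q_j),\qquad 0<\omega_j\le1 .
\end{equation}
We show that the top of the spectrum of such a matrix can count passing pairs.

We use Selberg's theorem in the following form \cite{Lub}. Let $q$ be a prime, and let $a_1,a_2$ be the two elementary matrices in $\cG=SL_2(\mathbb F_q)$ with off-diagonal entry $1$. Let $K$ be the transition matrix of the walk that moves from $x\in\cG$ to one of the four elements $a_j^{\pm1}x$ at random. Then the second largest eigenvalue of $K$ is at most $1-g_0$, for an absolute constant $0<g_0\le1$. We put $g=c_0g_0/6$.

\begin{thm}
\label{colored}
Given a separated system with $N_A$ tests and $N_B$ words, there is a matrix of the form (\ref{H}), with $r=2+2|\Sigma|$ and $\omega_j\in\{1/4,1/2\}$, that has the eigenvalue $2$ with multiplicity $\nu$ and all other eigenvalues at most $2-g$. The $P_j$ have order $O(\ell N_A)$ and depend only on the tests. The $Q_j$ have order $O(\ell N_B)$ and depend only on the words.
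\end{thm}

\begin{proof}
Choose $q$ so that $m=|\cG|$ satisfies $\ell\le m=O(\ell)$. Fix a map $\iota:\cG\to\{1,\dots,\ell\}$ under which every position has at least $m/(2\ell)$ preimages. Fix also a map $\chi:\cG\to\{0,1\}$ such that
\begin{equation}
\label{chi}
|\{x:\chi(x)\ne\chi(xh)\}|\ge m/4\qquad\mbox{for every }h\ne1 .
\end{equation}
For a random $\chi$ the left side has mean $m/2$, and one value of $\chi$ affects it by at most $2$. By the bounded differences inequality, (\ref{chi}) fails with probability at most $me^{-m/32}$. So $\chi$ exists, and it can be found by trial in expected time polynomial in $\ell$.

The vertices of the first graph are the pairs $(f,x)$ of a test and an element of $\cG$. Those of the second are the pairs $(w,y)$ of a word and an element of $\cG$. For $j=1,2$, the permutations $P_j$ and $Q_j$ multiply the group element on the left by $a_j$, and $\omega_j=1/4$. The remaining colors are indexed by $\tau\in\Sigma\times\{0,1\}$, have weight $1/2$, and consist of loops. The diagonal matrix $P_\tau$ has a one at $(f,x)$ when $\tau\in f(\iota(x))\times\{\chi(x)\}$. The diagonal matrix $Q_\tau$ has a one at $(w,y)$ when $\tau=(w(\iota(y)),\chi(y))$.

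The matrix $H$ preserves $f$, $w$ and $h=x^{-1}y$. It thus splits into blocks of order $m$, indexed by the triples $(f,w,h)$. Each block equals $K+D$, where $D$ is a diagonal zero-one matrix and $D_{xx}=1$ exactly when
$$
w(\iota(xh))\in f(\iota(x))\quad\mbox{and}\quad\chi(xh)=\chi(x).
$$
If $h=1$ and $w$ passes $f$, then $D=I$. The block has the simple eigenvalue $2$, and its other eigenvalues are at most $2-g_0$.

In every other block, the diagonal of $D$ vanishes on a set $U$ of at least $c_0m/2$ elements. This follows from (\ref{chi}) if $h\ne1$, and from separation if $h=1$. Write a unit vector as $z=z'+z''$, with $z'$ constant and $z''$ orthogonal to $\one$, and let $z_U$ be its restriction to $U$. Then $\sqrt{c_0/2}\,\|z'\|\le\|z_U\|+\|z''\|$, and so
$$
1=\|z'\|^2+\|z''\|^2\le\frac6{c_0}\big(\|z_U\|^2+\|z''\|^2\big).
$$
It follows that $z^T(2I-K-D)z\ge g_0\|z''\|^2+\|z_U\|^2\ge g$.
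\end{proof}

\section{Removing the colors}
\label{s4}

The matrix $M(A,B)$ has only one color. It can nevertheless reproduce the whole spectrum of (\ref{H}), up to a shift, a scaling and a small error. We first allow non-negative weights on the edges. It is essential that none of the constants depends on the sizes of the graphs.

\begin{thm}
\label{onecolor}
Given $r$, the weights $\omega_j$ and $0<\epsilon\le1$, there are numbers $16<\rho_0<17$ and $0<\eta<1/2$ and a finite set $\Lambda\subset[0,4]$ with the following property. Let the $P_j$ and $Q_j$ in (\ref{H}) have orders $m_A$ and $m_B$. There are matrices $A'$ and $B'$ of orders $(2r+3)m_A$ and $(2r+3)m_B$, determined respectively by the $P_j$ and by the $Q_j$, such that:
\begin{enumerate}
\item Both have entries in $\Lambda$, zero diagonal, and at most $r+1$ non-zero entries in each row and column. The norms $\|A'+A'^T\|$ and $\|B'+B'^T\|$ are at most $5.1$.
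\item For $i\le m_Am_B$, the $i$th largest eigenvalue of $M(A',B')$ is positive and within $\epsilon\eta^2$ of $\rho_0+\eta^2\lambda_i(H)$, where $\lambda_i(H)$ is the $i$th largest eigenvalue of $H$. All other eigenvalues have modulus less than $\rho_0$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $T$ be the adjacency matrix of the directed cycle on the integers modulo $2r+3$, so that $T_{x,x+1}=1$. Let $\Gamma$ be obtained from $T$ by raising the entry $(0,1)$ to $4$, and put $M_\Gamma=M(\Gamma,\Gamma)$. We call $x-y$ the \emph{offset} of the index $(x,y)$.

The matrix $M_\Gamma$ has one diagonal block for each offset, and each block is a weighted undirected cycle of odd length. At offset zero one edge has weight $16$ and the others have weight $1$. This block is primitive, and its Perron root $\rho_0$ lies strictly between $16$ and $17$. At any other offset two edges have weight $4$ and the others have weight $1$, so the block has norm at most $8$. Hence $\rho_0$ is a simple, strictly dominant eigenvalue of $M_\Gamma$. Its unit eigenvector $\psi$ is positive at offset zero and vanishes elsewhere. Let $R$ be the inverse of $\rho_0I-M_\Gamma$ on $\psi^\perp$, extended by $R\psi=0$. It preserves offsets, and the Neumann series shows that its blocks of non-zero offset are non-negative.

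We define
\begin{align*}
A'&=(I-\eta^2D_A)\otimes\Gamma+\eta\sum_j\xi_j\,P_j\otimes T^{j+1},\\
B'&=(I-\eta^2D_B)\otimes\Gamma+\eta\sum_j\xi_j\,Q_j\otimes T^{j+1}.
\end{align*}
The numbers $\xi_j>0$ and the non-negative diagonal matrices $D_A,D_B$ are chosen below. They will be independent of $\eta$ and bounded in terms of $r$. All error terms in this proof are in the spectral norm, with constants depending only on $r$.

Put $E_j=T^{j+1}\otimes\Gamma$ and $F_j=\Gamma\otimes T^{j+1}$. After reordering the tensor factors,
$$
M(A',B')=I\otimes M_\Gamma+\eta V+\eta^2V'+O(\eta^3),
$$
where
\begin{align*}
V&=\sum_j\xi_j\big(M(P_j\otimes I,E_j)+M(I\otimes Q_j,F_j)\big),\\
V'&=\sum_{j,l}\xi_j\xi_l\,M(P_j\otimes Q_l,\,T^{j+1}\otimes T^{l+1})-(D_A\otimes I+I\otimes D_B)\otimes M_\Gamma .
\end{align*}
Let $\mathcal V$ be the space of vectors $\hat z=z\otimes\psi$ with $z\in\mathbb R^{m_Am_B}$. The vector $V\hat z$ is supported on the offsets $\pm1,\dots,\pm r$, which are distinct and non-zero. Its components at the offsets $j$ and $-j$ are respectively
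\begin{align*}
&\xi_j\big((P_j^T\otimes I)z\otimes E_j^T\psi+(I\otimes Q_j)z\otimes F_j\psi\big),\\
&\xi_j\big((P_j\otimes I)z\otimes E_j\psi+(I\otimes Q_j^T)z\otimes F_j^T\psi\big).
\end{align*}
In particular $V$ maps $\mathcal V$ into $\mathcal V^\perp$. The terms of $V'$ with $j\ne l$ also change the offset. Therefore the quadratic form $z\mapsto\hat z^T\big(V'+V(I\otimes R)V\big)\hat z$ has the matrix
\begin{equation}
\label{eff}
\sum_j\xi_j^2\big(\kappa_jM(P_j,Q_j)+C_j\otimes I+I\otimes C_j'\big)-\rho_0(D_A\otimes I+I\otimes D_B),
\end{equation}
with
\begin{align*}
\kappa_j&=\psi^T\big(T^{j+1}\otimes T^{j+1}+E_jRF_j+F_jRE_j\big)\psi,\\
C_j&=(\psi^TE_jRE_j^T\psi)\,P_jP_j^T+(\psi^TE_j^TRE_j\psi)\,P_j^TP_j,\\
C_j'&=(\psi^TF_jRF_j^T\psi)\,Q_jQ_j^T+(\psi^TF_j^TRF_j\psi)\,Q_j^TQ_j .
\end{align*}
The first term of $\kappa_j$ is positive and the other two are non-negative. The matrices $C_j$ and $C_j'$ are non-negative and diagonal, because $P_j$ and $Q_j$ are partial permutation matrices. We choose
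$$
\xi_j^2=\omega_j/\kappa_j,\qquad D_A=\frac1{\rho_0}\sum_j\xi_j^2C_j,\qquad D_B=\frac1{\rho_0}\sum_j\xi_j^2C_j' .
$$
Then (\ref{eff}) equals $H$. The entries of $D_A$ and $D_B$ belong to a finite set independent of the graphs, and $\|\Gamma+\Gamma^T\|\le5$. This gives the first statement for small $\eta$.

Now write $M(A',B')$ in blocks $M_{11},M_{12},M_{21},M_{22}$ with respect to $\mathcal V\oplus\mathcal V^\perp$. Let $\lambda=\rho_0+\eta^2\tau$ with $|\tau|\le2r+1$. For small $\eta$, the matrix $\lambda I-M_{22}$ is positive definite, and its inverse is $I\otimes R+O(\eta)$ on $\mathcal V^\perp$. By the law of inertia, the number of eigenvalues of $M(A',B')$ above $\lambda$ is the number of positive eigenvalues of the Schur complement
$$
M_{11}-\lambda I+M_{12}(\lambda I-M_{22})^{-1}M_{21}=\eta^2\big(H-\tau I+O(\eta)\big).
$$
Since $\|H\|\le2r$, we may take $\tau=\lambda_i(H)\pm\epsilon$. For small $\eta$ this locates the $m_Am_B$ largest eigenvalues as claimed. By Weyl's inequality, the remaining ones are within $O(\eta)$ of eigenvalues of $M_\Gamma$ other than $\rho_0$. Their moduli are thus less than $\rho_0$.
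\end{proof}

It remains to remove the weights, to connect the graphs, and to make the answer visible in one entry of $\bS$.

\begin{thm}
\label{simple}
For every alphabet $\Sigma$ there are positive constants $\Delta,\gamma,\bar\rho,c_1$ with the following property. Consider a separated system with $N_A$ tests and $N_B$ words, and let $n_A\ge c_1\ell(N_A+1)$ and $n_B\ge c_1\ell(N_B+1)$. One can construct a graph $G_A$ on $n_A$ vertices from the tests alone, and a graph $G_B$ on $n_B$ vertices from the words alone, such that both are simple and strongly connected with degrees at most $\Delta$, and:
\begin{enumerate}
\item if $\nu=0$, then $\theta\le1-\gamma$, $s_{11}>1/3$ and $\rho<(1-\gamma)\bar\rho$;
\item if $\nu=1$, then $\theta\le1-\gamma$, $s_{11}<1/100$ and $\rho>(1+\gamma)\bar\rho$.
\end{enumerate}
After a common preparation of expected time polynomial in $\ell$, each graph is constructed in time nearly linear in its size.
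\end{thm}

\begin{proof}
Apply Theorem \ref{colored}, and then Theorem \ref{onecolor} with $\epsilon=g/4$. Put
$$
\rho_*=\rho_0+\eta^2(2-g/2),\qquad\zeta=\eta^2g/4,\qquad\lambda=\sqrt{\rho_*/2}.
$$
Then $16<\rho_0<\rho_*-\zeta$, $\rho_*+\zeta<18$ and $\lambda<3$. The matrix $M(A',B')$ has $\nu$ eigenvalues that are at least $\rho_*+\zeta$, and all others have modulus at most $\rho_*-\zeta$.

Let $t$ be a large integer. Below, $o(\cdot)$ refers to $t\to\infty$, uniformly over all systems on $\Sigma$. Let $J$ be the $t\times t$ matrix of ones. For each $x\in\Lambda$ fix a zero-one matrix $Y_x$ with $\|Y_x-xJ/4\|=o(t)$, taking $Y_0=0$. A matrix with independent entries of mean $x/4$ has this property with high probability. Replace every entry $x$ of $A'$ by $Y_x$, and call the result $A''$. There are at most $r+1$ non-zero blocks in each block row and block column, and so
$$
\|(4/t)A''-A'\otimes(J/t)\|=o(1).
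$$

The reference graph is undirected, that is, its edges are present in both directions. It consists of $6q$ disjoint cliques of order $q=\lfloor\lambda t/12\rfloor$ and a center joined to all other vertices. Its adjacency matrix $W$ has the eigenvalues $q-1$ and $-1$, together with the two eigenvalues of
$$
\left[\begin{array}{cc}0&\sqrt6\,q\\ \sqrt6\,q&q-1\end{array}\right],
$$
which are $(3+o(1))q$ and $(-2+o(1))q$. The square of the central entry of its unit Perron vector is $2/5+o(1)$.

We form $G_A$ from the disjoint union of the reference graph, the graph of $A''$, and enough isolated vertices to reach $n_A$. The center is vertex $1$. We then add the missing edges of a directed cycle through all vertices. This makes the graph strongly connected and changes its adjacency matrix by a matrix of norm at most one. Thus $\|(4/t)A-A^\circ\|=o(1)$, where
$$
A^\circ=W^\circ\oplus\big(A'\otimes(J/t)\big)\oplus0,\qquad W^\circ=\lambda W/\|W\| .
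$$
Define $G_B$ and $B^\circ$ in the same way. Since $A^\circ$ and $B^\circ$ have bounded norms,
\begin{equation}
\label{close}
\|(4/t)^2M(A,B)-M(A^\circ,B^\circ)\|=o(1).
\end{equation}

The matrix $M(A^\circ,B^\circ)$ is block diagonal, with four blocks that may be non-zero. The reference block $2W^\circ\otimes W^\circ$ has the simple eigenvalue $\rho_*$, whose eigenvector has the entry $2/5+o(1)$ at $(1,1)$. Its other eigenvalues have modulus at most $(2/3+o(1))\rho_*<16$. The two mixed blocks have norm at most $5.1\lambda<16$, because $W^\circ$ is symmetric. The last block has the same non-zero eigenvalues as $M(A',B')$, because $J/t$ is an orthogonal projector of rank one.

If $\nu\le1$, the largest eigenvalue of $M(A^\circ,B^\circ)$ therefore exceeds the modulus of every other one by at least $\zeta$. For $\nu=0$ it is $\rho_*$ and belongs to the reference block. For $\nu=1$ it is at least $\rho_*+\zeta$, and its eigenvector vanishes at $(1,1)$. By (\ref{close}), Weyl's inequality and the Davis--Kahan theorem \cite{SS}, we can fix $t$ so that the passage to $(4/t)^2M(A,B)$ moves every eigenvalue by at most $\zeta/4$ and the unit Perron vector by less than $1/100$. Both statements follow with $\gamma=\zeta/100$ and $\bar\rho=(t/4)^2(\rho_*+\zeta/2)$.

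The integer $t$ and the finitely many matrices $Y_x$ depend only on $\Sigma$. This gives the bounds on the degrees, the sizes and the construction time.
\end{proof}

\section{Lower bounds for a single score}
\label{s5}

Call a pair of graphs \emph{$(\Delta,\gamma)$-admissible} if both graphs are simple and strongly connected, all degrees are at most $\Delta$, and $\theta\le1-\gamma$. The \emph{score problem} is to decide, for an admissible pair, whether $s_{11}>1/3$ or $s_{11}<1/100$, given that one of the two holds. By (\ref{conv}) and (\ref{cost}), the algorithm of \cite{BGHSV} solves it in $O(n_An_B\log(n_An_B))$ operations. We can now show that the exponent is optimal.

\begin{thm}
\label{main}
Assume the Orthogonal Vectors Hypothesis, and let $0<a\le1$, $\delta>0$ and $C\ge1$. There are constants $\Delta$ and $\gamma>0$ such that no randomized algorithm solves the score problem for $(\Delta,\gamma)$-admissible pairs with $n_A=\lceil n^a\rceil$ and $n_B=n$ in time
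$$
O(n_An_B\,n^{-\delta}),
$$
even if each graph has first been preprocessed separately in time $O(n^C)$. The same holds for approximating $\rho$ within a factor $1+\gamma$.
\end{thm}

\begin{proof}
We may assume $\delta\le a$. Put $\beta=\delta/(4C)\le1/4$, and let $c$ be the constant of the hypothesis for the exponent $2-\beta/2$. Take $\Sigma$ from Theorem \ref{codes}, and $\Delta,\gamma$ from Theorem \ref{simple}. Suppose that the algorithm exists. We stop it whenever it exceeds its time bound.

Consider first two lists of at most $N$ vectors with at most one orthogonal pair, and apply Theorem \ref{codes}. We now split the instance, as is usual for bounds with preprocessing \cite{Rub}. Let $n=\lceil N^{1/(2C)}\rceil$. Divide the tests into $\tO(N^{1+\beta}/n^a)$ groups and the words into $\tO(N/n)$ groups, small enough for Theorem \ref{simple} to turn each group into a graph with $n_A$, respectively $n_B$, vertices. Building and preprocessing all these graphs takes time
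$$
\tO(N^{1+\beta}n^C)=\tO(N^{3/2+\beta})\le\tO(N^{2-\beta}).
$$
Next run the algorithm on every pair of groups. This takes time
$$
\tO\Big(\frac{N^{1+\beta}}{n^a}\cdot\frac Nn\cdot n^{1+a-\delta}\Big)=\tO(N^{2-\beta}).
$$
Repeating both stages $O(\log N)$ times and taking majorities makes all answers correct with probability at least $1-1/N$. Every pair of groups has $\nu\le1$, and some pair has $\nu=1$ exactly when there is an orthogonal pair. By Theorem \ref{simple}, either $s_{11}$ or the approximation of $\rho$ tells us which case occurs.

For arbitrary lists, choose $i$ and $j$ independently and uniformly in $\{1,\dots,\lceil\log_2N\rceil+1\}$. Keep each vector of the first list with probability $2^{-i}$ and each vector of the second with probability $2^{-j}$. For any non-empty set of at most $N$ vectors, one of these rates keeps exactly one of them with probability at least $1/8$. Apply this to the vectors of the first list that have an orthogonal partner, and then to the partners of the survivor. If orthogonal pairs exist, exactly one of them is thus kept with probability $\Omega(1/\log^2N)$. If none exists, none is created. We run the above procedure on $O(\log^2N)$ independent samples and answer yes if some run does. This solves the orthogonal vectors problem in time $\tO(N^{2-\beta})$, contrary to the choice of $c$.
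\end{proof}

No hypothesis is needed to exclude methods that compute a score from short summaries of the two graphs.

\begin{thm}
\label{comm}
There are absolute constants $\Delta$ and $\gamma>0$ with the following property. If two parties each hold one graph of a $(\Delta,\gamma)$-admissible pair on $n$ vertices, then every randomized protocol for the score problem exchanges $\Omega(n/\log n)$ bits in the worst case.
\end{thm}

\begin{proof}
Deciding whether two subsets of $\{1,\dots,N\}$ are disjoint or share exactly one element requires $\Omega(N)$ bits \cite{Raz}. Since $c_0\le1/4$, the Gilbert--Varshamov bound gives binary words $w_1,\dots,w_N$ of length $\ell=O(\log N)$ at mutual distances at least $c_0\ell$. The first party turns each of its elements $x$ into the test $f(i)=\{w_x(i)\}$. The second turns each of its elements $y$ into the word $w_y$. This system is separated, and $\nu$ is the size of the intersection. Apply Theorem \ref{simple} with $\Sigma=\{0,1\}$ and $N=\Theta(n/\log n)$.
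\end{proof}

\section{Three ways to save}
\label{s6}

We now turn to upper bounds, counting arithmetic operations as in \cite{BGHSV}. The accuracy $0<\epsilon<1$ and the constant $\gamma>0$ are fixed, and all bounds are polynomial in $1/\epsilon$ and $1/\gamma$. We put $n=n_A+n_B$ and $e=e_A+e_B$.

When $G_A=G_B$, the map $\cL$ preserves positive semi-definite matrices, as observed in \cite{BGHSV}. This lets us compress a factor of the iterate after every step with a small relative error. Repeated compression of this kind is familiar from the sketching of tensor products \cite{AKK}.

\begin{thm}
\label{self}
If $G_A=G_B$ and $\theta\le1-\gamma$, a randomized algorithm computes any specified score within $\epsilon$ in $\tO(n+e)$ operations.
\end{thm}

\begin{proof}
Put $X_k=\cL^k(\one\one^T)$. By (\ref{conv}) it suffices to estimate an entry of $X_k/\|X_k\|_F$ for some $k=O(\log n)$. Let $b=\lceil80k/\epsilon^2\rceil$, let $F_0$ be the $n_A\times b$ matrix with all entries $b^{-1/2}$, and compute
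$$
F_{t+1}=[\,AF_t\ \ A^TF_t\,]\,\Omega_t,\qquad 0\le t<2k .
$$
Here the $\Omega_t$ are $2b\times b$ matrices with independent uniform entries $\pm b^{-1/2}$. The cost is $O(k(eb+nb^2))$.

Fix a vector $z$ and an index $h\le2k$, and let $y_t$ be the trace of $\cL^{h-t}(zz^T)F_tF_t^T$. Since $\cL$ is self-adjoint, $y_0=z^TX_hz$, while $y_h=\|F_h^Tz\|^2$. Moreover, $y_{t+1}$ is the trace of $\Omega_t^TC\Omega_t$, where
$$
C=[\,AF_t\ \ A^TF_t\,]^T\,\cL^{h-t-1}(zz^T)\,[\,AF_t\ \ A^TF_t\,]
$$
is positive semi-definite with trace $y_t$. Given $F_t$, the variable $y_{t+1}$ thus has mean $y_t$ and variance at most $2\|C\|_F^2/b\le2y_t^2/b$. Hence $y_h$ has mean $y_0$ and variance at most
$$
\big((1+2/b)^{2k}-1\big)y_0^2\le\epsilon^2y_0^2/10 .
$$
With probability at least $0.9$, it approximates $z^TX_hz$ with relative error $\epsilon$.

We use this three times. For $h=k$, take for $z$ the sum and the difference of the $i$th and $j$th unit vectors. Polarization gives $(X_k)_{ij}$ within $\epsilon\|X_k\|_F$. For $h=2k$ and $z=\one$ we obtain $\one^TX_{2k}\one=\|X_k\|_F^2$ with relative error $\epsilon$. The quotient has error $O(\epsilon)$, and we rescale $\epsilon$.
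\end{proof}

The other two algorithms rest on an estimate of $\rho$ that belongs to the theory of the numerical radius; compare \cite{And}. With $\sigma_A=\|A+A^T\|$ and $\sigma_B=\|B+B^T\|$,
\begin{equation}
\label{two}
\sigma_A\sigma_B/2\le\rho\le\sigma_A\sigma_B .
\end{equation}
The left side is the Rayleigh quotient of $vu^T$, where $u$ and $v$ are unit Perron vectors of $A+A^T$ and $B+B^T$. For the right side, let $O$ be orthogonal. Then $M(A,O)$ is unitarily similar to a direct sum of matrices $zA+\bar zA^T$ with $|z|=1$, each of norm at most $\sigma_A$. It remains to note that $\|B\|\le\sigma_B$, so that $B/\sigma_B$ is a convex combination of orthogonal matrices.

We also note that for $k=\lceil\log_2n\rceil$, the easily computed number $\hat\sigma_A=\|(A+A^T)^k\one\|^{1/k}$ lies between $\sigma_A$ and $2\sigma_A$.

\begin{thm}
\label{half}
If $\theta\le1/2-\gamma$, a deterministic algorithm computes in $\tO(n+e)$ operations the factors of a matrix of rank $O(1/(\epsilon\sqrt\gamma))$ that is within $\epsilon$ of $\bS$ in the Frobenius norm.
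\end{thm}

\begin{proof}
Run $O(\gamma^{-1}\log n)$ steps of the power method on the positive semi-definite matrix $A+A^T+\hat\sigma_AI$, starting from $\one$. This gives a non-negative unit vector $u$ with $u^T(A+A^T)u\ge(1-\gamma/2)\sigma_A$. Find $v$ likewise. By (\ref{two}), the Rayleigh quotient of $X=vu^T$ is at least $(1-\gamma)\rho/2$. It is also at most $\rho\langle X,\bS\rangle^2+\theta\rho$. Thus $\langle X,\bS\rangle\ge\sqrt{\gamma/2}$.

It follows that $\cL^k(X)$, once normalized, is within $2^{-k}\sqrt{2/\gamma}$ of $\bS$. We keep this matrix in factored form, using
$$
\cL(VU^T)=[\,BV\ \ B^TV\,]\,[\,AU\ \ A^TU\,]^T .
$$
The factors have $2^k$ columns, and the norm is obtained from their Gram matrices.
\end{proof}

Finally, the degrees can be removed from (\ref{cost}) by sampling entries, in the manner of \cite{AM}. The next bound therefore meets the exponent of Theorem \ref{main} at every edge density, apart from the cost of reading the input.

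\begin{thm}
\label{dense}
If $\theta\le1-\gamma$, a randomized algorithm computes $\bS$ within $\epsilon$ in the Frobenius norm in $\tO(e+n_An_B)$ operations.
\end{thm}

\begin{proof}
Let $\lambda=2\hat\sigma_A$ and $x=\sum_{t<k}\lambda^{-t}(A+A^T)^t\one$, with $k=\lceil\log_2n\rceil$. The first omitted term has norm at most $1$, and so $(A+A^T)x\le\lambda x$. For a parameter $b$, keep each non-zero entry $A_{ij}$ independently with probability
$$
p_{ij}=\min\Big\{1,\ \frac{bA_{ij}}\lambda\Big(\frac{x_i}{x_j}+\frac{x_j}{x_i}\Big)\Big\},
$$
and divide it by $p_{ij}$ if it is kept. The resulting non-negative matrix $\tilde A$ has mean $A$, and its expected number of non-zero entries is at most $bn_A$.

Each entry of $\tilde A-A$ has modulus at most $\lambda/b$ and variance at most $(\lambda/b)A_{ij}\min\{x_i/x_j,x_j/x_i\}$. The variances thus sum to at most $\lambda^2/b$ in every row and column. By the matrix Bernstein inequality \cite{Tro}, some $b=O(\epsilon_1^{-2}\log n)$ ensures $\|\tilde A-A\|\le\epsilon_1\sigma_A$ with probability $0.99$. Treat $B$ in the same way. By (\ref{two}), for $\epsilon_1\le1$,
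$$
\|M(\tilde A,\tilde B)-M(A,B)\|\le6\epsilon_1\sigma_A\sigma_B\le12\epsilon_1\rho .
$$
Take for $\epsilon_1$ a small multiple of $\epsilon\gamma$. The new pair then has convergence ratio at most $1-\gamma/2$, and its similarity matrix is within $\epsilon/2$ of $\bS$. Now apply (\ref{conv}) and (\ref{cost}) to $\tilde A$ and $\tilde B$.
\end{proof}

\section{Concluding remarks}

Under the Orthogonal Vectors Hypothesis, the product $n_An_B$ in the cost of the similarity iteration cannot be reduced by a polynomial factor valid for all constant gaps and degree bounds. This remains so for a single score, a coarse accuracy and separately preprocessed graphs. Several questions are left open.

The constants $\Delta$ and $\gamma$ of Theorem \ref{main} depend on $\delta$ and $C$, and our $\gamma$ is very small. We do not know whether one value of $\gamma$ forces time $n^{2-o(1)}$, or whether every fixed $\gamma$ allows some exponent below $2$. Theorems \ref{main} and \ref{half} also suggest asking for the largest convergence ratio up to which one score can be found in nearly linear time. It is at least $1/2$ and, under the hypothesis, less than $1$.

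The guarantee of Theorem \ref{self} is additive, and so it says little about very small scores. It would be useful to know whether a self-similarity score can be approximated with small relative error in subquadratic time.

\end{document}
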